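\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Calibeating for Planners: One Forecast for All\\
Finite Recoverable Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibeating, in its complete form, preserves the value of an expert for
one-period decisions. We obtain the same for decisions with lasting effects.
Let the outcomes and the expert's reports take finitely many values and form
an arbitrary sequence, fixed in advance. We construct one randomized procedure
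that announces a scenario tree each period. In every finite Markov decision
problem driven by the outcomes, a planner who optimizes on these trees has
expected regret $O(\sqrt{DT(d\ln T+\ln M)})$ over $T$ periods against the best
of $M$ prespecified strategies, which may use the reports. Here $D$ bounds the
cost of being in the wrong state, and $d$ is polynomial in the size of the
problem. The procedure does not know the problem. The term $\sqrt{DT\ln M}$
and a polynomial dependence on the number of states are unavoidable, and
forecasts of outcomes alone cannot guarantee sublinear regret. The same
forecasts, once rounded, are calibrated at every horizon up to the rounding
error. They also serve every finite discounted problem, on average over
starting dates. The procedure is not computationally efficient.
\end{abstract}

\tableofcontents

\section{Introduction}

A forecast is worth what it lets its users earn. Foster and Vohra (1998)
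showed that calibration requires no knowledge, and Foster and Hart (2023)
showed that it need not cost any: an expert's reports can be turned, online,
into forecasts that are calibrated and are as accurate as the best relabeling
of the reports in hindsight. They call the latter property \emph{calibeating}.
In its complete form it serves all users at once. Whatever her payoffs, a
decision maker who best replies to the new forecasts does as well in the long
run as with any fixed rule for acting on the reports (Foster and Hart 2026).

This assumes that each decision is over by the end of the day. Many decisions
are not. Water released from a reservoir is missing tomorrow, stock ordered
today remains on the shelf, and changing a position takes time. We call a
decision maker whose actions affect her future state a \emph{planner}. She
uses a forecast by solving a dynamic program.

The example in Figure \ref{fig} shows what can go wrong. Nothing happens on
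odd days. On even days a fair coin is tossed, and that morning the expert
reports its result. A planner earns $1$ for guessing the coin. She may wait
for the even day to guess, or commit a day early for a bonus of $1/4$. Waiting
for the report earns $1$, and committing earns $3/4$ on average. Now suppose
that on the odd day she is given the true probabilities of all future
outcomes, and optimizes against them. They show no reason to wait, so she
commits. The next day's perfect forecast comes too late, and the expertise is
lost.

\begin{figure}[htbp]\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c|c|c|c||c}
\textbf{Day} & 1 & 2 & 3 & 4 & $\cdots$ & Per two days\\ \hline\hline
\textbf{Report and outcome} & $*$ & coin & $*$ & coin & & \\ \hline
\textbf{Payoff from waiting} & $0$ & $1$ & $0$ & $1$ & & $1$\\ \hline
\textbf{Mean payoff from committing} & $1/4$ & $1/2$ & $1/4$ & $1/2$ & & $3/4$
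\end{tabular}
\caption{The value of tomorrow's report}\label{fig}
\end{figure}

What is missing is the option value of future information (Arrow and Fisher
1974). In a suitable version of the example, misreporting the probabilities
does not help either (Proposition \ref{p:plain} in Section \ref{s:plain}).
A planner must also be told what she is going to learn. We therefore take a
forecast to be a finite lottery over today's outcome and tomorrow's forecast.
This is a scenario tree, or a temporal lottery in the sense of Kreps and
Porteus (1978).

\begin{quote}
\underline{\emph{Question}}\emph{: Can one public forecast preserve the
expertise for all planners, on every sequence?}
\end{quote}

Some condition is needed, since nothing can protect a planner from an
unavoidable choice whose consequences last forever. We measure irreversibility
by the \emph{recovery cost} $D$, the largest difference in value between two
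states. It is bounded, for instance, if a planner can always catch up with
another one in bounded expected time.

\begin{quote}
\underline{\emph{Result}}\emph{: One randomized procedure does so for all
finite problems with bounded recovery cost, on every sequence fixed in
advance.}
\end{quote}

Specifically, take any problem with finite sets $S$ of states, $X$ of actions,
and $A$ of outcomes, and payoffs in $[0,1]$. A planner who optimizes on our
forecasts falls short of the best of $M$ rival strategies, over $T$ periods,
by at most
\begin{equation*}
C\sqrt{DT\left(|S|^{3}|X||A|\ln T+\ln M\right)}
\end{equation*}
in expectation, where $C$ is an absolute constant (Theorem \ref{t:main} in
Section \ref{s:main}). The rivals are listed in advance, and may include all
rules that map the state and the current report to an action. Each rival is
evaluated along its own trajectory of states. The forecaster knows neither the
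problem nor $T$, and the planner may break ties as she likes. The term
$\sqrt{DT\ln M}$ is needed even by an algorithm designed for one known
problem, and some power of $|S|$ is the price of serving all problems
(Appendix \ref{a:lower}).

The same forecasts, rounded to a grid, are calibrated and calibeating for the
next $k$ outcomes up to the mesh of the grid, for all $k$ simultaneously
(Section \ref{s:calib}). We then turn to irreversible decisions (Section
\ref{s:irrev}). The forecasts serve every finite discounted problem, on
average over the planner's starting date. For a known $T$, any countable
family of finite problems, and fixed tie-breaking, a second procedure serves
each problem at the rate at which a tailor-made algorithm can combine two
strategies, up to a factor that does not depend on $T$.

The proof has two parts. A planner's large regret is an event that the
forecast considered unlikely, and so it reveals a way to beat the forecast in
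logarithmic score. We beat it, then beat the result, and stop at a random step
(Section \ref{s:iterate}). This is the minimax argument of Sandroni (2003),
carried out with the multiplicative weights of Freund and Schapire (1999). It
handles countably many planners.

The main difficulty is to pass to all planners. Optimal actions are
discontinuous in the payoffs and transitions, and one different action changes
the subsequent states. For one-period decisions a small random perturbation
suffices, as in Hannan (1957). Here the consequences of an action are spread
over exponentially many futures. Our solution is to add to each forecast, with
tiny random weights, the possibility that an earlier forecast will be
repeated. We show that, with high probability, time then splits into
$O(|S|^2)$ intervals, on each of which all nearly optimal plans from a given
state earn almost the same \emph{on the realized sequence} (Section
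\ref{s:replay}).

Forecasting for unknown users is also the subject of omniprediction (Gopalan
et al.\ 2022) and U-calibration (Kleinberg et al.\ 2023); see Noarov et al.\
(2023) for high-dimensional forecasts, and Chen et al.\ (2026) for optimal
calibeating rates. There the payoff in a round does not depend on the user's
actions in earlier rounds. Preciado (2026) studies calibration for predictive
control when outcomes have a probability law. For arbitrary sequences, regret
against strategies with their own trajectories (``policy regret''; Arora,
Dekel, and Tewari 2012) has been bounded by algorithms that see the payoffs
and choose the actions; see Merhav et al.\ (2002), Even-Dar, Kakade, and
Mansour (2009), and Emek et al.\ (2020), whose ``chasability'' is close to
our recovery condition. Hutter (2002) obtains guarantees for Bayesian planning
when the true law belongs to a given class, and Kosoy (2017) forecasts the
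entire future when the true law satisfies one of countably many partial
models. To our knowledge, Theorem \ref{t:main} is the first policy-regret
guarantee, on arbitrary sequences, for unknown planners who simply optimize
against a common forecast.

\section{The Setup}

Let $A$ be a finite set of \emph{outcomes} and $B$ a finite set of
\emph{reports}. In period $t=1,2,\ldots$ the expert reports $b_t\in B$, we
announce a forecast $c_t$, the planners act, and then $a_t\in A$ is revealed.
The sequence $(b_t,a_t)_{t\ge1}$ is arbitrary, but is fixed before play
starts. In particular, the planners do not affect it.

\subsection{Forecasts}

Let $\varnothing$ be the empty forecast, which ends a scenario. Put
$\cC_0:=\{\varnothing\}$, and let $\cC_{n+1}$ consist of $\varnothing$ and all
finitely supported probability distributions on $A\times\cC_n$. The elements
of $\cC_n$ are the \emph{forecasts of depth at most $n$}. Thus $c(a,c')$ is
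the probability that today's outcome is $a$ and tomorrow's forecast is $c'$.
Different scenarios may have different lengths. The usual forecasts are those
of depth one.

A \emph{forecasting procedure} chooses a nonempty forecast $c_t$, possibly at
random, given the past and the current report $b_t$.

\subsection{Planners}

A \emph{problem} $G$ consists of finite sets $S$ of states and $X$ of actions,
an initial state, payoffs $u(s,x,a)\in[0,1]$, and transition probabilities
$P(s'\,|\,s,x,a)$. States and actions are numbered, so that we identify sets
of equal size. The \emph{size} of $G$ is
\begin{equation*}
d:=|S|^3|X||A|.
\end{equation*}
For a vector $h\in\R^S$ of continuation payoffs put
\begin{equation*}
F(s,x,a,h):=u(s,x,a)+\sum_{s'}P(s'\,|\,s,x,a)\,h(s').
\end{equation*}
The value vector $V(c)=(V(s,c))_{s\in S}$ of a forecast is given by
$V(\varnothing):=0$ and
\begin{equation*}
Q(s,x,c):=\sum_{a,c'}c(a,c')\,F(s,x,a,V(c')),\qquad
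V(s,c):=\max_{x\in X}Q(s,x,c).
\end{equation*}
It is the largest expected total payoff obtainable on the tree $c$, by any
plan, randomized or not. An action $x$ is \emph{$\theta$-optimal} at $(s,c)$
if $Q(s,x,c)\ge V(s,c)-\theta$, and \emph{optimal} if this holds with
$\theta=0$.

A \emph{strategy} chooses a mixed action on the basis of its own past actions,
the past outcomes, and the states, reports, and forecasts up to the current
ones.\footnote{Strategies are assumed to be measurable in the probabilities
that make up the forecasts.} It is a \emph{follower} if its action $x_t$ is
always optimal at $(s_t,c_t)$. A follower thus plans to the end of the
announced tree, takes the first step, and plans again the next day. We write
$U_T(\pi)$ for the total payoff of the strategy $\pi$ in periods
$1,\ldots,T$, averaged over the state transitions and its own randomizations,
with the sequence and the forecasts held fixed.

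The \emph{recovery cost} $D_n=D_n(G)$ is the least positive integer such that
\begin{equation*}
V(s,c)-V(s',c)\le D_n\qquad\text{for all }s,s'\in S\text{ and }c\in\cC_n.
\end{equation*}
The problem is \emph{recoverable} if $\sup_nD_n<\infty$. Suppose that a
planner who starts in any state can, whatever the outcomes, join a simulated
planner who starts in any other state within $D$ periods in expectation, for
an integer $D$. By imitating him from then on she loses at most $D$, and so
$D_n\le D$ for all $n$.

\subsection{Calibeating for Planners}

For each pair $(S,X)$ fix a list $\pi_1,\pi_2,\ldots$ of strategies, the
\emph{rivals}. The \emph{regret} of a follower $\sigma$ against the first $M$
rivals is
\begin{equation*}
\E\left[\max_{i\le M}U_T(\pi_i)-U_T(\sigma)\right],
\end{equation*}
where the expectation is over the forecasts.

The \emph{standard lists} begin with the $|X|^{|S||B|}$ \emph{stationary
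policies} $S\times B\to X$, and also contain the countably many strategies
described in Section \ref{s:calib}. When there is a single state, a stationary
policy is a relabeling of the reports. If the payoff is a decreasing affine
function of the Brier loss, the best relabeling attains the expert's
refinement score, up to the restriction of the actions to a grid. Regret
$o(T)$ against stationary policies is thus the dynamic form of calibeating.

\section{Forecasting Outcomes Is Not Enough}\label{s:plain}

Call a forecast $c$ \emph{plain} if for each $a$ there is at most one $c'$
with $c(a,c')>0$. Any joint distribution of the next $k$ outcomes, for any
$k$, is a plain forecast: tomorrow's forecast is obtained by conditioning on
today's outcome.

\begin{proposition}\label{p:plain}
Let $A=B=\{*,0,1\}$. There is a problem with four states and $D_n\le2$ for all
$n$ with the following property. For every procedure that issues only plain
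forecasts, every follower, and every even $T$, there is a sequence on which
the regret against stationary policies is at least $T/8$.
\end{proposition}

\begin{proof}
Let $S=\{\mathrm{new},\mathrm{open},0,1\}$ and $X=\{\mathrm{wait},0,1\}$. In
state new, an action $g\in\{0,1\}$ pays $1/4$ and wait pays $0$. If the
outcome is $*$ the next state is, respectively, $g$ or open; otherwise it is
new. State $g$ pays $\one\{a=g\}$, state open pays $\one\{a=x\}$, and these
states are always followed by new.

After the first outcome other than $*$, all planners are in state new. Before
that period they visit new every other day, and earn only the bonuses. One who
never waits therefore loses at most $1/4+1$ to any other, and so $D_n\le2$.

Let $c$ be plain, give $*$ probability $p$, and continue after $*$ with $c'$
(take any $c'$ if $p=0$). We have
$V(\mathrm{open},c')=\max_{g\in\{0,1\}}V(g,c')$. For the maximizing $g$,
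\begin{equation*}
Q(\mathrm{new},g,c)-Q(\mathrm{new},\mathrm{wait},c)
=\tfrac14+p\,[V(g,c')-V(\mathrm{open},c')]=\tfrac14.
\end{equation*}
Hence a follower never waits in state new. Start there, and draw the sequence
as in Figure \ref{fig}. The follower's expected payoff is $3T/8$. The policy
that waits and then plays $b_t$ earns $T/2$. The difference is $T/8$ on
average, and thus at least $T/8$ for some sequence.
\end{proof}

\section{Replaying Past Forecasts}\label{s:replay}

This section provides our main tool. Consider a block of periods, numbered
$1,\ldots,n$, and nonempty forecasts $\bar c_1,\ldots,\bar c_n\in\cC_n$. Draw
independent \emph{weights} $\lambda_{t,a,\tau}$, for $0\le\tau<t\le n$ and
$a\in A$, uniformly from $[0,\eta]$, where $\eta:=1/(|A|n^3)$. Put
$c_0:=\varnothing$ and
\begin{equation}\label{e:replay}
c_t:=\frac1{Z_t}\left(\bar c_t+\sum_{\tau<t}\sum_{a\in A}
\lambda_{t,a,\tau}\,\delta_{(a,c_\tau)}\right),\qquad
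Z_t:=1+\sum_{\tau<t}\sum_{a\in A}\lambda_{t,a,\tau},
\end{equation}
where $\delta_z$ is the unit mass at $z$. Then $1\le Z_t\le1+n^{-2}$, the
depth of $c_t$ is less than $2n$, and in every problem
\begin{equation}\label{e:linear}
Z_t\,Q(s,x,c_t)=Q(s,x,\bar c_t)+\sum_{\tau<t}\sum_{a\in A}
\lambda_{t,a,\tau}\,F(s,x,a,V(c_\tau)).
\end{equation}
The construction makes no reference to any problem.

\begin{proposition}\label{p:stable}
Fix a problem, $n\ge\max\{16,d\}$, the forecasts $\bar c_1,\ldots,\bar c_n$,
and outcomes $a_1,\ldots,a_n$. Put $\theta:=n^{-20(|S|+1)}$. With probability
at least $1-4/n^2$ over the weights, the following holds for every $r\le n$.
The periods $1,\ldots,r$ can be partitioned into at most $200|S|^2$ intervals
$I$, with vectors $W^I\in\R^S$, such that any planner who enters $I$ in state
$s$, and throughout $I$ takes actions that are $\theta$-optimal at
$(s_t,c_t)$, has expected total payoff on $I$ within $1$ of $W^I(s)$.
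\end{proposition}

The expected payoff here is for the given outcomes, however unlikely they are
under the forecasts. The idea is as follows. Because of the random weights,
two actions are nearly tied only if they are nearly equivalent against all
past value vectors. The span of these vectors can grow only a few times. While
it does not grow, it contains the realized continuation payoffs as well, and
so near-ties do not matter.

\begin{proof}
Put $v_t:=V(c_t)\in[0,2n]^S$, so that $v_0=0$. Let $\sigma_t(s)$ be the
lowest-numbered optimal action at $(s,c_t)$, and define the affine map
$\Phi_t:\R^S\to\R^S$ by
\begin{equation*}
\Phi_t(h)(s):=F(s,\sigma_t(s),a_t,h).
\end{equation*}
Its linear part is a stochastic matrix. For $1\le t\le n+1$ put
\begin{equation*}
\Gamma_t:=\theta^2\,\mathrm{Id}+\sum_{\tau<t}v_\tau v_\tau^{\top},\qquad
\|h\|_{(t)}:=\left(h^{\top}\Gamma_t^{-1}h\right)^{1/2}.
\end{equation*}

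\emph{Step 1: What the random weights provide.} We claim that with probability
at least $1-4/n^2$, for all $\tau<t$, $s$, $x$, and $x'$,
\begin{align}
|F(s,x,a_t,v_\tau)-F(s,x',a_t,v_\tau)|
 &\le n^{11}\,|Q(s,x,c_t)-Q(s,x',c_t)|,\label{e:gap}\\
\|\Phi_t(v_\tau)\|_{(t)}&\le n^{11}\,\|v_t\|_{(t)}.\label{e:span}
\end{align}
For any norm and vectors $p,q$, the set of $\lambda$ with
$\|p+\lambda q\|<n^{-6}\eta\|q\|$ has diameter at most $2n^{-6}\eta$. Its
probability is therefore at most $2n^{-6}$ when $\lambda$ is uniform on
$[0,\eta]$.

Condition on all weights except $\lambda=\lambda_{t,a_t,\tau}$. This fixes
$v_0,\ldots,v_{t-1}$ and the norm $\|\cdot\|_{(t)}$. By (\ref{e:linear}), the
number $Z_t[Q(s,x,c_t)-Q(s,x',c_t)]$ is affine in $\lambda$, and its slope is
the difference on the left of (\ref{e:gap}). Since
$Z_tn^6/\eta\le2n^{10}\le n^{11}$, inequality (\ref{e:gap}) fails with
probability at most $2n^{-6}$.

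Each coordinate of $Z_tv_t$ is a maximum of $|X|$ affine functions of
$\lambda$. Thus $Z_tv_t$ is piecewise affine, with at most $|S||X|$ pieces,
and away from the breakpoints its slope is $\Phi_t(v_\tau)$. Applying the same
bound to each piece shows that (\ref{e:span}) fails with probability at most
$2|S||X|n^{-6}$. The total failure probability is at most
$n^2\cdot4|S||X|^2n^{-6}\le4/n^2$. Assume (\ref{e:gap}) and (\ref{e:span})
from now on.

\emph{Step 2: The partition.} Call period $t$ \emph{quiet}
if\footnote{Cutting time according to the growth of a determinant is a
familiar device in linear bandits; see Abbasi-Yadkori, P\'al, and
Szepesv\'ari (2011).}
\begin{equation*}
\lfloor\log_n\det\Gamma_{t+1}\rfloor=\lfloor\log_n\det\Gamma_t\rfloor.
\end{equation*}
The eigenvalues of $\Gamma_t$ lie between $\theta^2$ and
$1+4n^3|S|\le n^5$. Hence $\log_n\det\Gamma_t$ is nondecreasing and lies
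between $-80|S|^2$ and $5|S|$, so at most $85|S|^2$ periods are not quiet.
Partition $1,\ldots,r$ into these single periods and the maximal runs of quiet
periods. There are at most $171|S|^2$ intervals. For a single period $W^I=0$
will do.

Let $I=\{l,\ldots,e\}$ be a run of quiet periods. The matrix
$\Gamma_l^{-1/2}\Gamma_{e+1}\Gamma_l^{-1/2}$ has all its eigenvalues at least
$1$ and determinant less than $n$. Therefore, in the positive semidefinite
order,
\begin{equation*}
\Gamma_l\preceq\Gamma_t\preceq\Gamma_{t+1}\preceq n\Gamma_l
\qquad(t\in I).
\end{equation*}
In particular $v_tv_t^{\top}\preceq n\Gamma_t$, which gives
$\|v_t\|_{(t)}\le\sqrt n$; also $\|h\|_{(l)}\le\sqrt n\,\|h\|_{(t)}$ for all
$h$. By (\ref{e:span}),
\begin{equation}\label{e:ellipse}
\|\Phi_t(v_\tau)\|_{(l)}\le n^{12}\qquad(t\in I,\ \tau<l).
\end{equation}

\emph{Step 3: An almost invariant subspace.} Put $\kappa:=n^{-20}$, so that
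$\theta=\kappa^{|S|+1}$. One of the $|S|+1$ intervals
$(\kappa^{j+1},\kappa^j]$, $j=0,\ldots,|S|$, contains no square root of an
eigenvalue of $\Gamma_l$. Write it as $(\kappa\gamma,\gamma]$; then
$\gamma\le1$ and $\theta\le\kappa\gamma$. Let $H$ be the span of the
eigenvectors of $\Gamma_l$ with eigenvalues above $\gamma^2$. Write
$\dist(h,H)$ for distance in the maximum norm. The remaining eigenvalues are
at most $(\kappa\gamma)^2$, and so $\dist(h,H)\le\kappa\gamma\|h\|_{(l)}$ for
every $h$. Thus (\ref{e:ellipse}) yields
\begin{equation}\label{e:invariant}
\dist(\Phi_t(v_\tau),H)\le\kappa\gamma n^{12}\qquad(t\in I,\ \tau<l).
\end{equation}

Next, every $W\in[0,n]^S$ can be written as
\begin{equation}\label{e:decomp}
\begin{gathered}
W=\sum_{\tau<l}\alpha_\tau v_\tau+\xi,\qquad\text{where}\\
\sum_{\tau<l}\alpha_\tau=1,\qquad
\sum_{\tau<l}|\alpha_\tau|\le\frac{n^3}{\gamma},\qquad
\|\xi\|_\infty\le\dist(W,H)+\kappa n^2.
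\end{gathered}
\end{equation}
Indeed, let $h\in H$ be closest to $W$. Then $\|h\|_\infty\le2n$, so
$\|h\|_2\le n^2$, and thus $\|h\|_{(l)}\le n^2/\gamma$. With
$y:=\Gamma_l^{-1}h$ we have
\begin{equation*}
h=\theta^2y+\sum_{\tau<l}(v_\tau\cdot y)\,v_\tau,\qquad
\theta^2\|y\|_2^2+\sum_{\tau<l}(v_\tau\cdot y)^2=\|h\|_{(l)}^2 .
\end{equation*}
Hence $\|\theta^2y\|_2\le\theta n^2/\gamma\le\kappa n^2$. Take
$\xi:=W-h+\theta^2y$ and $\alpha_\tau:=v_\tau\cdot y$ for $\tau\ge1$. Since
$v_0=0$, we may choose $\alpha_0$ to make the coefficients sum to $1$. Then
$\sum|\alpha_\tau|\le1+2n^{5/2}/\gamma\le n^3/\gamma$, which proves
(\ref{e:decomp}).

\emph{Step 4: The realized payoffs.} Define $W_{e+1}:=0$ and
$W_t:=\Phi_t(W_{t+1})$ for $t\in I$. These vectors lie in $[0,n]^S$. Decompose
$W_{t+1}$ as in (\ref{e:decomp}). Then $W_t$ equals
$\sum_\tau\alpha_\tau\Phi_t(v_\tau)$ plus a stochastic matrix times $\xi$, and
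so (\ref{e:invariant}) gives
\begin{equation*}
\dist(W_t,H)\le\kappa n^{15}+\|\xi\|_\infty
\le\dist(W_{t+1},H)+2\kappa n^{15}.
\end{equation*}
By backward induction $\dist(W_t,H)\le2\kappa n^{16}$ throughout, and thus
$\|\xi\|_\infty\le3\kappa n^{16}$ in each of these decompositions.

Now let $x$ be $\theta$-optimal at $(s,c_t)$. Using the decomposition of
$W_{t+1}$ again, and (\ref{e:gap}) with $x'=\sigma_t(s)$, we get
\begin{equation}\label{e:onestep}
|F(s,x,a_t,W_{t+1})-W_t(s)|
\le\frac{n^3}{\gamma}\,n^{11}\theta+2\|\xi\|_\infty
\le7\kappa n^{16}\le\frac1n .
\end{equation}
For any planner who enters $I$ in state $s$, telescoping gives
\begin{equation*}
\E\left[\sum_{t\in I}u(s_t,x_t,a_t)\right]-W_l(s)
=\sum_{t\in I}\E\left[F(s_t,x_t,a_t,W_{t+1})-W_t(s_t)\right],
\end{equation*}
where the expectation is over her states and actions. If her actions are
$\theta$-optimal, the right-hand side is at most $1$ in absolute value by
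(\ref{e:onestep}). Take $W^I:=W_l$.
\end{proof}

\section{Iterated Calibeating}\label{s:iterate}

Foster and Hart (2023, Section 6) point out that a calibeating forecast may
itself be calibeaten, and so on without end. We put such a regress to use, for
the logarithmic score and for entire sequences. Think of $f_\mu(\omega)$ below
as the extent to which the law $\mu$ fails on the sequence $\omega$. The
lemma is a form of the results of Sandroni (2003) and Freund and Schapire
(1999); we include its short proof.

\begin{lemma}\label{l:iterate}
Let $\Omega$ be a finite set and $\alpha>0$. Suppose that for each strictly
positive probability distribution $\mu$ on $\Omega$ we are given a function
$f_\mu:\Omega\to[0,1]$ with $\E_\mu f_\mu\le\alpha$. Then there are strictly
positive distributions $\mu_1,\ldots,\mu_L$ such that
\begin{equation*}
\frac1L\sum_{k=1}^Lf_{\mu_k}(\omega)\le2\alpha
\qquad\text{for every }\omega\in\Omega.
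\end{equation*}
\end{lemma}

\begin{proof}
Let $\mu_1$ be uniform, and put
$\mu_{k+1}:=\mu_k\cdot(1+f_{\mu_k})/(1+\E_{\mu_k}f_{\mu_k})$. Since
$1+f\ge2^f$ for $f\in[0,1]$ and $1+\alpha\le e^\alpha$,
\begin{equation*}
0\ge\ln\mu_{L+1}(\omega)\ge-\ln|\Omega|
+\ln2\sum_{k=1}^Lf_{\mu_k}(\omega)-L\alpha.
\end{equation*}
Take $L\ge3\ln|\Omega|/\alpha$, and note that $4/(3\ln2)<2$.
\end{proof}

We apply the lemma to $\Omega=(B\times A)^n$. A strictly positive $\mu$ on
$\Omega$ generates forecasts as follows. Let $\cF_t$ be the information
$(b_1,a_1,\ldots,b_{t-1},a_{t-1},b_t)$, and let $\cF_{n+1}$ be the whole
sequence. Put $\bar c_{n+1}:=\varnothing$, and, going backward,
\begin{equation}\label{e:bayes}
\bar c_t:=\text{the conditional law under }\mu\text{ of }
(a_t,\bar c_{t+1})\text{ given }\cF_t.
\end{equation}
Thus $\bar c_t\in\cC_n$ is determined by $\cF_t$, and in every problem
\begin{equation}\label{e:bellman}
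\E_\mu\left[F(s,x,a_t,V(\bar c_{t+1}))\,|\,\cF_t\right]=Q(s,x,\bar c_t).
\end{equation}

\section{One Forecast for All Planners}\label{s:main}

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Given finite
sets $A$ and $B$ and lists of rivals, there is a forecasting procedure such
that
\begin{equation*}
\E\left[\max_{i\le M}U_T(\pi_i)-U_T(\sigma)\right]
\le C\sqrt{D_T\,T\,(d\ln T+\ln M)}
\end{equation*}
for every problem, every follower $\sigma$, every sequence of reports and
outcomes, and all $T\ge2$ and $M\ge1$.
\end{theorem}

We first describe the procedure. It works in blocks: for $n=1,2,4,\ldots$, the
block of length $n$ consists of periods $n,\ldots,2n-1$. In blocks with $n<16$
the forecasts are arbitrary. Consider a block with $n\ge16$. Condition on
everything that precedes it, and renumber its periods $1,\ldots,n$. Given a
law $\mu$ and the weights, (\ref{e:bayes}) and (\ref{e:replay}) determine
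$c_t$ as a function of $\cF_t$. We choose $\mu$ so as to pass the following
tests.

A \emph{test} consists of:
\begin{itemize}
\item a problem $G'$ of size $d\le n$, all of whose payoffs and transition
probabilities are multiples of $n^{-44|S|}$;
\item an index $i$ of a rival;
\item a number $r\le n$, a partition of $1,\ldots,r$ into $m\le200|S|^2$
intervals, and a state $s_I$ for each interval $I$.
\end{itemize}
The \emph{auditor} of the test is a planner who is placed in state $s_I$ at
the start of each interval $I$, and always takes the lowest-numbered action
that is optimal in $G'$ for the forecast $c_t$. Let $R$ be the expected payoff
of $\pi_i$ in periods $1,\ldots,r$ of the block minus that of the auditor,
both computed in $G'$ with the sequence and forecasts held fixed. (The rival
has been playing $G'$ since the beginning of time.) The test \emph{fails} if
\begin{equation}\label{e:fail}
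R>8\sqrt{\ell ny},\qquad\text{where }\ \ell:=D_n(G')\ \text{ and }\
y:=500\,d\ln n+2\ln i.
\end{equation}

\begin{lemma}\label{l:tests}
For every strictly positive $\mu$ and all values of the weights, the
$\mu$-probability that some test fails is at most $1/n^2$.
\end{lemma}

\begin{proof}
Fix a test; all values below refer to $G'$. We show that it fails with
probability at most $e^{-y}$. Note that $m\le y$. If $\ell m>n$ then
$\sqrt{\ell ny}>n\ge R$, so assume $\ell m\le n$.

Let $R_t\in[-1,1]$ be the contribution of period $t$ to $R$. Let $Y_t$ be the
mean of $V(s_t,\bar c_t)$ for the rival minus its mean for the auditor. Define
$Y_t^+$ in the same way from $V(s_{t+1},\bar c_{t+1})$, using the auditor's
state before any restart. Then $|Y_t|,|Y_t^+|\le\ell$, and $Y_t^+=Y_{t+1}$
when $t$ and $t+1$ lie in the same interval.

For each of the two planners, the distribution of $(s_t,x_t)$ is determined by
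$\cF_t$. By (\ref{e:bellman}), $\E_\mu[R_t+Y_t^+\,|\,\cF_t]$ is the difference
between their means of $Q(s_t,x_t,\bar c_t)$. For the rival we use $Q\le V$.
The auditor's action is $(2/n)$-optimal for $\bar c_t$, since the double sum
in (\ref{e:linear}) lies between $0$ and $n^{-2}\cdot2n$. Therefore
\begin{equation*}
\zeta_t:=R_t+Y_t^+-Y_t-2/n
\qquad\text{satisfies}\qquad\E_\mu[\zeta_t\,|\,\cF_t]\le0.
\end{equation*}

Cut the intervals into pieces of length at most $\ell$. This can be done with
at most $n/\ell+m\le2n/\ell$ pieces. On a piece the $Y$-terms telescope. Given
the information at its start, the sum of $\zeta_t$ over the piece thus has
nonpositive mean and lies in an interval of length $4\ell$. The
Azuma--Hoeffding inequality gives
\begin{equation*}
\mu\left(\sum_{t\le r}\zeta_t>4\sqrt{\ell ny}\right)
\le\exp\left(-\frac{2\cdot16\,\ell ny}{(2n/\ell)(4\ell)^2}\right)=e^{-y}.
\end{equation*}
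Moreover $R\le\sum_{t\le r}\zeta_t+2\ell m+2$, and
$1\le\ell m\le\sqrt{\ell mn}\le\sqrt{\ell ny}$. This proves the bound for one
test.

It remains to count the tests. For given $(S,X)$ there are at most
\begin{equation*}
|S|\,(n^{44|S|}+1)^{|S|^2|X||A|}\le n^{46d}
\end{equation*}
problems $G'$. The third item of a test is described by a list of $200|S|^2$
pairs, each a right endpoint and a state, with repetitions allowed. There are
at most $(n|S|)^{200|S|^2}\le n^{400d}$ such lists. Since at most $n^2$ pairs
$(S,X)$ have $d\le n$, the sum of $e^{-y}$ over all tests is at most
$n^2\cdot n^{-54}\sum_ii^{-2}\le1/n^2$.
\end{proof}

Let $f_\mu(\omega)$ be the probability, over the weights, that some test fails
on the sequence $\omega\in(B\times A)^n$. By Lemma \ref{l:tests}, we may apply
Lemma \ref{l:iterate} with $\alpha=1/n^2$ to get $\mu_1,\ldots,\mu_L$.
\emph{The procedure draws one of these laws uniformly, draws the weights
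independently, and announces the resulting forecasts $c_1,\ldots,c_n$.}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix the problem $G$, the follower, the sequence, $T$, and $M$. A block that
starts by time $T$ has length $n\le T$. We bound the regret incurred in its
first $r$ periods, for any $r\le n$, conditional on the earlier forecasts. If
$n<\max\{16,d\}$ it is at most $n\le4\sqrt{nd}$. Assume therefore that
$n\ge\max\{16,d\}$.

By construction, no test fails with probability at least $1-2/n^2$. Given the
law that was drawn, the forecasts $\bar c_t$ are fixed, because the sequence
is fixed. Thus Proposition \ref{p:stable} applies to $G$. With probability at
least $1-6/n^2$, its conclusion holds and no test fails. Consider this event.

Round $G$ to a problem $G'$ whose data are multiples of $n^{-44|S|}$. This can
be done so that each payoff, and each transition distribution in the $\ell_1$
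norm, moves by at most
\begin{equation*}
\varepsilon:=|S|\,n^{-44|S|}\le\theta/n^3\le\theta/(8n^2).
\end{equation*}
By Lemma \ref{l:round} in Appendix \ref{a:round}, the values $Q$ and $V$ on
$\cC_{2n}$ change by at most $4\varepsilon n^2\le\theta/2$. Hence an optimal
action in $G'$ is $\theta$-optimal in $G$, and
$D_n(G')\le D_n(G)+1\le2D_T$, where $D_T$ refers to $G$. By the same lemma,
the payoff in the block of a rival or an auditor changes by at most $1$.

Take the partition of $1,\ldots,r$ given by Proposition \ref{p:stable}, with
$m$ intervals, and let $s_I$ minimize $W^I$. Together with $G'$ and any
$i\le M$, these form a test. Put $w:=\sum_IW^I(s_I)$. In whatever states the
follower enters the intervals, she earns at least $w-m$ in these periods. The
auditor's actions are $\theta$-optimal in $G$, so he earns at most $w+m$ in
$G$, and at most $w+m+1$ in $G'$. Since the test does not fail, the rival
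$\pi_i$ earns at most
\begin{equation*}
w+m+2+8\sqrt{2D_T\,n\,(500\,d\ln n+2\ln M)}
\end{equation*}
in $G$. This holds for all $i\le M$ simultaneously.

Outside the event the regret in the block is at most $n$, which contributes at
most $6/n$ to the expectation. Since $m\le200|S|^2\le200\sqrt{nd}$, the
expected regret in any block is at most an absolute constant times
$\sqrt{D_T\,n\,(d\ln T+\ln M)}$. The total regret is at most the sum over
blocks, and the sum of $\sqrt n$ over the powers of two up to $T$ is less than
$4\sqrt T$.
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} The set $B$ affects the bound only
through $M$. This yields multi-calibeating. With $N$ experts take
$B=B^1\times\cdots\times B^N$, and list first the stationary policies that
consult one expert. Then $\ln M\le\ln N+|S|\max_j|B^j|\ln|X|$.

\emph{(b)} The lists may contain all strategies implemented by finite
automata. In a recoverable problem every follower then has regret
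$O(\sqrt{T\ln T})$ against each of them.

\emph{(c)} The sequence cannot be allowed to react to past forecasts. Let
$S=X=A=\{0,1\}$, let the next state be today's action, and let the payoff be
$\one\{a=s\}$. Yesterday's forecast reveals the state of a follower with fixed
tie-breaking, so she can be held to $0$, while one of the constant policies
earns at least $(T-1)/2$. The same example shows that the procedure must
randomize.

\emph{(d)} The trees have exponential size, and we make no claim about
efficient computation. We also do not know the best power of $|S|$, or whether
the factor $\ln T$ is needed.

\section{Calibration at All Horizons}\label{s:calib}

Rivals may look at our forecasts and try to improve on them. Theorem
\ref{t:main} thus includes self-calibeating, which Foster and Hart (2023,
Section 5) identify with calibration.

For each $k\ge1$ and $\delta\in\{1,1/2,1/3,\ldots\}$ fix a finite set
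$X_{k,\delta}$ of distributions on $A^k$ such that every distribution is
within Euclidean distance $\delta$ of one of them. A forecast $c_t$ gives a
distribution of the next $k$ outcomes, conditional on the scenario lasting at
least $k$ periods (take the uniform distribution if no scenario does). Let
$p_t\in X_{k,\delta}$ be a nearest point to it, with fixed tie-breaking. Let
$e_t$ be the unit vector of the word $(a_t,\ldots,a_{t+k-1})$. The Brier score
of $(p_t)$ and the refinement score of the joint binning by $(b_t,p_t)$ are
\begin{equation*}
\mathcal B_T:=\frac1T\sum_{t\le T}\|e_t-p_t\|_2^2,\qquad
\mathcal R_T^{\mathbf b,\mathbf p}:=\min_\phi\frac1T\sum_{t\le T}
\|e_t-\phi(b_t,p_t)\|_2^2,
\end{equation*}
where $\phi$ ranges over all maps into distributions on $A^k$. Restricting
$\phi$ to depend on $p_t$ alone shows that
$\mathcal B_T-\mathcal R_T^{\mathbf b,\mathbf p}$ bounds the calibration
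score. Restricting it to $b_t$ shows that it bounds the calibeating error.

\begin{theorem}\label{t:calib}
For the procedure of Theorem \ref{t:main} with the standard lists, for every
$k$ and $\delta$ as above, and uniformly over all sequences,
\begin{equation*}
\E\left[\mathcal B_T-\mathcal R_T^{\mathbf b,\mathbf p}\right]
\le\delta^2+O\left(\sqrt{\ln T/T}\right).
\end{equation*}
The implied constant depends on $k$, $\delta$, $A$, and the lists.
\end{theorem}

\begin{proof}
Consider the problem with actions $X_{k,\delta}$ whose state records the last
$k-1$ actions and outcomes. The action $x_t$ earns
$1-\frac12\|e_t-x_t\|_2^2\in[0,1]$, paid in period $t+k-1$. The first $k-1$
payoffs do not depend on the strategy. The state affects only $k-1$ payoffs,
so $D_n\le k$. Each action affects just one payoff, and hence playing $p_t$ is
a follower.

The rivals promised in the definition of the standard lists are those that
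play $\phi(b_t,p_t)$ in these problems, for all maps
$\phi:B\times X_{k,\delta}\to X_{k,\delta}$. There are finitely many for each
$k$ and $\delta$. Rounding the bin averages shows that the best of them has
Brier score at most $\mathcal R_T^{\mathbf b,\mathbf p}+\delta^2$. Apply
Theorem \ref{t:main} at time $T+k-1$.
\end{proof}

For a single grid and $k=1$, Theorem 5 of Foster and Hart (2023) has a smaller
error term. Here all grids and horizons are served by the same forecasts that
the planners use.

\section{Irreversible Decisions}\label{s:irrev}

Theorem \ref{t:main} says nothing when $D_T$ is of order $T$. We give two
results that need no recoverability.

\subsection{Discounting}

A planner with discount factor $\beta\in(0,1)$ computes values with
$F(s,x,a,\beta V(c'))$ in place of $F(s,x,a,V(c'))$. Let $\sigma$ take the
lowest-numbered action that is optimal in this sense. For $\pi$ equal to
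$\sigma$ or to a stationary policy, let
\begin{equation*}
w_t(\pi):=(1-\beta)\sum_{j\ge t}\beta^{j-t}\,\E\,u(s_j,x_j,a_j)
\end{equation*}
be the discounted payoff of a planner who starts in the initial state $s_0$ at
date $t$. The expectation is over the transitions only.

\begin{theorem}\label{t:disc}
For the procedure of Theorem \ref{t:main} with the standard lists, for every
problem, every $\beta$, every sequence, and every $T\ge2$,
\begin{equation*}
\E\left[\max_\pi\frac1T\sum_{t\le T}\bigl(w_t(\pi)-w_t(\sigma)\bigr)\right]
\le C'\sqrt{\frac{d\ln T+|S||B|\ln|X|}{(1-\beta)T}},
\end{equation*}
where $\pi$ ranges over stationary policies and $C'$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $G^\beta$ be the undiscounted problem with transitions
$\beta P+(1-\beta)\delta_{s_0}$. By induction on depth, its values $Q(s,x,c)$
differ from the discounted ones by a number that depends only on $c$. Thus
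$\sigma$ is a follower in $G^\beta$, and
$D_n(G^\beta)\le\lceil1/(1-\beta)\rceil$.

Let $\tilde w_t$ be the sum defining $w_t$, stopped at $j=T$. Conditioning on
the date of the last reset to $s_0$ shows that in $G^\beta$
\begin{equation*}
U_T(\pi)=\frac{\beta}{1-\beta}\,\tilde w_1(\pi)+\sum_{t\le T}\tilde w_t(\pi).
\end{equation*}
Since $0\le w_t-\tilde w_t\le\beta^{T-t+1}$, this is within $1/(1-\beta)$ of
$\sum_{t\le T}w_t(\pi)$. Theorem \ref{t:main} now gives the claim with an
extra term $2/((1-\beta)T)$. This term is absorbed in $C'$ if
$(1-\beta)T\ge1$. Otherwise the claim holds because its left-hand side is at
most $1$.
\end{proof}

\subsection{Matching a Tailor-Made Algorithm}

Fix $T$, and consider for a moment strategies that do not use forecasts. Let
$\rho_T(G)$ be the infimum of all $\rho\ge0$ with the following property: for
any two strategies $\pi,\pi'$ there is a strategy $\tau$ such that
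\begin{equation*}
U_T(\tau)\ge\max\{U_T(\pi),U_T(\pi')\}-\rho\qquad\text{on every sequence.}
\end{equation*}
This is the best regret guarantee against two arbitrary rivals for an
algorithm designed for $G$. A forecaster together with a follower is one such
algorithm, and so cannot improve on it. The next result is a converse.

\begin{theorem}\label{t:general}
Fix $T$, lists of rivals, and problems $G_1,G_2,\ldots$ (for instance, all
problems with rational data). Let $\sigma_j$ be the follower in $G_j$ that
takes the lowest-numbered optimal action. There is a forecasting procedure
such that, for all $i$ and $j$ and every sequence, in the problem $G_j$
\begin{equation*}
\E\left[\bigl(U_T(\pi_i)-U_T(\sigma_j)\bigr)_+\right]
\le2\,i(i+1)\,j(j+1)\,\bigl(\rho_T(G_j)+1\bigr).
\end{equation*}
\end{theorem}

\begin{proof}
Use one block of length $T$, and announce the forecasts $\bar c_t$ of
(\ref{e:bayes}). For a given $\mu$ they are functions of the reports and
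outcomes, so $\pi_i$ and $\sigma_j$ become strategies that do not use
forecasts. By (\ref{e:bellman}) and backward induction, $\sigma_j$ maximizes
$\E_\mu U_T$ in $G_j$. Let $\tau$ combine $\pi_i$ and $\sigma_j$ with loss at
most $\rho_T(G_j)+1$. Then
\begin{equation*}
\E_\mu\max\{U_T(\pi_i),U_T(\sigma_j)\}-\rho_T(G_j)-1
\le\E_\mu U_T(\tau)\le\E_\mu U_T(\sigma_j).
\end{equation*}
Therefore the function
\begin{equation*}
f_\mu:=\frac1T\sum_{i,j\ge1}
\frac{\bigl(U_T(\pi_i)-U_T(\sigma_j)\bigr)_+}
{i(i+1)\,j(j+1)\,(\rho_T(G_j)+1)},
\end{equation*}
with the $(i,j)$ term computed in $G_j$, takes values in $[0,1]$ and has
$\E_\mu f_\mu\le1/T$. Draw $\mu$ uniformly from the laws given by Lemma
\ref{l:iterate}.
\end{proof}

\appendix

\section{Appendix}

\subsection{Rounding a Problem}\label{a:round}

\begin{lemma}\label{l:round}
Let two problems have the same states, actions, and initial state. Suppose
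that their payoffs differ by at most $\varepsilon$, and their transition
distributions by at most $\varepsilon$ in the $\ell_1$ norm. Then their values
$Q$ and $V$ on $\cC_k$ differ by at most $\varepsilon k^2$. For a fixed
strategy, sequence, and forecasts, so do their expected total payoffs over any
subset of the first $k$ periods.
\end{lemma}

\begin{proof}
Let $\Delta_k$ be the supremum of the differences in $Q$ on $\cC_k$, with
$\Delta_0=0$. It also bounds the differences in $V$. Values on $\cC_{k-1}$ lie
in $[0,k-1]$, and so
$\Delta_k\le\varepsilon+\varepsilon(k-1)+\Delta_{k-1}$. This gives the first
claim. For the second, the two distributions of the states and actions up to
period $t$ differ by at most $\varepsilon(t-1)$ in the $\ell_1$ norm. The
expected payoffs in period $t$ therefore differ by at most $\varepsilon t$.
\end{proof}

\subsection{Lower Bounds on the Regret}\label{a:lower}

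We use the fact that a sum of $m$ independent fair signs has expected absolute
value at least $\sqrt{m/2}$ (Szarek 1976). The first bound adapts the usual
construction for learning with switching costs; see, e.g., Altschuler and
Talwar (2018). Since $M=2^{|B|}$ here, it shows that the term
$\sqrt{DT\ln M}$ is necessary.

\begin{proposition}\label{p:lower1}
For every integer $D\ge1$ there is a problem with $S=X=A=\{0,1\}$ and
$D_n\le D$ for all $n$ such that the following holds. If $T$ is a multiple of
$D|B|$, then every strategy, under every forecasting procedure, has regret at
least
\begin{equation*}
\tfrac16\sqrt{D|B|T}-D|B|
\end{equation*}
against the $2^{|B|}$ policies $x_t=\phi(b_t)$ on some sequence.
\end{proposition}

\begin{proof}
The action $x=s$ pays $(1+\one\{a=s\})/2$ and keeps the state. The action
$x\ne s$, an \emph{attempt}, pays $0$ and changes the state with probability
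$1/D$. A planner can join another one by attempting exactly when he does not.
This takes $D$ periods in expectation, and so $D_n\le D$.

Write $T=mD|B|$. Let each report be used for $mD$ consecutive periods. Divide
time into stretches of $D$ periods, and let the outcome be constant on each
stretch, given by an independent fair coin. The payoff is always at most
$\frac12+\frac12\one\{a=s\}-\frac12\one\{x\ne s\}$. The state at the start of
a stretch matches its coin with probability $1/2$. Each change of state adds
at most $D$ matches in the stretch, and the expected number of changes is
$1/D$ times the expected number of attempts. Thus any strategy earns at most
$3D/4$ per stretch in expectation.

Let $\phi(b)$ be a most frequent outcome among the periods with report $b$. In
these periods the policy $\phi$ loses at most $D$ while moving to the state
$\phi(b)$. On average over the coins it therefore earns at least
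$3mD/4+(D/4)\sqrt{m/2}-D$ there. Sum over $b$, and use $4\sqrt2<6$.
\end{proof}

The second bound is the price of not knowing the problem. There is a single
rival, which a tailor-made algorithm could simply copy.

\begin{proposition}\label{p:lower2}
Let $A=\{0,1,+,-\}$, let $h\ge1$, and let $T$ be a multiple of $(h+1)2^h$. For
every forecasting procedure there are a problem with $|S|=2^h$, $|X|=2$, and
$D_n\le h$ for all $n$, a follower, and a sequence, such that the regret
against always taking the first action is at least
$\frac16\sqrt{|S|T/(h+1)}$.
\end{proposition}

\begin{proof}
The state records $\one\{a=1\}$ for the last $h$ outcomes, so $D_n\le h$. The
first action pays $1/2$. The second is a bet on a sign $g_s$ that depends on
the state. It pays $1$ if the outcome is $g_s$, $0$ if it is the opposite
sign, and $1/2$ otherwise. Actions do not affect the state. We may thus take
the follower who bets on $+$ when the forecast makes $+$ at least as likely as
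$-$ today, and bets on $-$ when it makes $-$ strictly more likely, whenever
that bet is the one on offer.

Write $T=m(h+1)2^h$, and keep the report constant. The sequence consists of
words $s\in\{0,1\}^h$, each followed by an independent fair sign, with every
word used $m$ times. Let $J_s^+$ and $J_s^-$ be the follower's total gain over
the first action at the signs that follow $s$, if $g_s=+$ and if $g_s=-$,
respectively. Both have mean zero. At each sign exactly one of the two bets
would be taken, and so $J_s^+-J_s^-$ is half the sum of these $m$ signs,
whatever the forecasts. Choose $g_s$, as a function of the sequence, to give
the smaller gain. Its expectation is
$-\frac12\E|J_s^+-J_s^-|\le-\frac14\sqrt{m/2}$. Summing over $s$ gives average
regret at least $2^h\sqrt m/6$, and some sequence attains at least this
average.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
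\begin{list}{}{\leftmargin1.8em\itemindent-1.8em\itemsep2pt}

\item Abbasi-Yadkori, Y., D. P\'al, and C. Szepesv\'ari (2011), ``Improved
Algorithms for Linear Stochastic Bandits,'' \emph{Advances in Neural
Information Processing Systems} 24.

\item Altschuler, J. and K. Talwar (2018), ``Online Learning over a Finite
Action Set with Limited Switching,'' \emph{Conference on Learning Theory}.

\item Arora, R., O. Dekel, and A. Tewari (2012), ``Online Bandit Learning
against an Adaptive Adversary: From Regret to Policy Regret,''
\emph{International Conference on Machine Learning}.

\item Arrow, K. J. and A. C. Fisher (1974), ``Environmental Preservation,
Uncertainty, and Irreversibility,'' \emph{Quarterly Journal of Economics} 88,
312--319.

\item Chen, Y., Z. Huang, M. I. Jordan, and H. Luo (2026), ``Calibeating Made
Simple,'' \texttt{arXiv:2603.22167}.

\item Emek, Y., R. Lavi, R. Niazadeh, and Y. Shi (2020), ``Stateful Posted
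Pricing with Vanishing Regret via Dynamic Deterministic Markov Decision
Processes,'' \emph{Advances in Neural Information Processing Systems} 33.

\item Even-Dar, E., S. M. Kakade, and Y. Mansour (2009), ``Online Markov
Decision Processes,'' \emph{Mathematics of Operations Research} 34, 726--736.

\item Foster, D. P. and S. Hart (2023), ``\,`Calibeating': Beating Forecasters
at Their Own Game,'' \emph{Theoretical Economics} 18, 1441--1474. Full
version: \texttt{arXiv:2209.04892}.

\item Foster, D. P. and S. Hart (2026), ``Proper Calibeating,''
\texttt{arXiv:2605.26703}.

\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,''
\emph{Biometrika} 85, 379--390.

\item Freund, Y. and R. E. Schapire (1999), ``Adaptive Game Playing Using
Multiplicative Weights,'' \emph{Games and Economic Behavior} 29, 79--103.

\item Gopalan, P., A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder (2022),
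``Omnipredictors,'' \emph{Innovations in Theoretical Computer Science}.

\item Hannan, J. (1957), ``Approximation to Bayes Risk in Repeated Play,'' in
\emph{Contributions to the Theory of Games, Vol.\ III}, Princeton University
Press, 97--139.

\item Hutter, M. (2002), ``Self-Optimizing and Pareto-Optimal Policies in
General Environments Based on Bayes-Mixtures,'' \texttt{arXiv:cs/0204040}.

\item Kleinberg, R., R. Paes Leme, J. Schneider, and Y. Teng (2023),
``U-Calibration: Forecasting for an Unknown Agent,'' \emph{Conference on
Learning Theory}.

\item Kosoy, V. (2017), ``Forecasting Using Incomplete Models,''
\texttt{arXiv:1705.04630}.

\item Kreps, D. M. and E. L. Porteus (1978), ``Temporal Resolution of
Uncertainty and Dynamic Choice Theory,'' \emph{Econometrica} 46, 185--200.

\item Merhav, N., E. Ordentlich, G. Seroussi, and M. J. Weinberger (2002),
``On Sequential Strategies for Loss Functions with Memory,'' \emph{IEEE
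Transactions on Information Theory} 48, 1947--1958.

\item Noarov, G., R. Ramalingam, A. Roth, and S. Xie (2023),
``High-Dimensional Prediction for Sequential Decision Making,''
\texttt{arXiv:2310.17651}.

\item Preciado, V. M. (2026), ``Decision-Relevant Forecast Calibration for
Predictive Control,'' \texttt{arXiv:2611.21203}.

\item Sandroni, A. (2003), ``The Reproducible Properties of Correct
Forecasts,'' \emph{International Journal of Game Theory} 32, 151--159.

\item Szarek, S. J. (1976), ``On the Best Constants in the Khinchin
Inequality,'' \emph{Studia Mathematica} 58, 197--208.

\end{list}
\end{document}
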